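# Optimal trade execution under a fast mean-reverting impact exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Execution models with power-law price impact let the impact coefficient fluctuate, but keep the exponent fixed. We ask what happens when the exponent fluctuates too. A risk-neutral trader must sell $q$ shares by time $T$. The exponent is a nondegenerate, exponentially ergodic scalar diffusion with time scale $\epsilon$, truncated to an interval, and the coefficient is bounded above and away from zero. While $\Theta_*\epsilon\log q$ stays below $T$ by a fixed margin, where $\Theta_*$ is an integral of reciprocal Dirichlet eigenvalues, the problem averages as $\epsilon\downarrow0$. However, the deadline is brought forward by $\Theta_*\epsilon\log q$. Past this threshold averaging fails, and we identify the power of $q$ at which the cost grows. For fixed $\epsilon$ and an exponent starting inside the interval, we find the exact asymptotics of the cost as $q\to\infty$. In that case the optimal inventory comes down from infinity: at every positive time it is almost surely bounded, uniformly in the size of the order.

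## 1. Introduction

### 1.1 The optimal execution problem

A trader who sells a large position quickly receives worse prices, so she spreads the sale over time. In the framework of Almgren and Chriss [3] and Almgren [1], selling at rate $\nu$ costs $\kappa\nu^\phi$ per share. Since liquidity changes during the day, it is common to let the coefficient $\kappa$ be a stochastic process [2].

However $\kappa$ is modeled, the problem remains homogeneous. The minimal cost is proportional to $q^{1+\phi}$, and the optimal schedule for $q$ shares is $q$ times the schedule for one share. In particular, the accuracy of an approximation does not depend on the size of the order.

### 1.2 A stochastic impact exponent

Evangelista and Thamsten [8] fit this power law to order book snapshots in two steps. They first pool the snapshots to obtain a single exponent, $\hat\phi=0.2833$. They then attribute all variation in time to $\kappa$, find that it mean-reverts quickly, and derive strategies by averaging.

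A precise pooled estimate does not show that the exponent is constant, and small movements of it can matter. Their fit uses books with an average bid depth of about $2.4$ BTC, read as a trading rate, whereas their simulations trade at an average rate of $4\times10^4$. Over this range, a change of $0.02$ in the exponent changes the extrapolated impact by about $21\%$. The stationary standard deviation of their fitted $\kappa$ is about $17\%$ of its mean.

We therefore ask: *if the exponent is itself fast mean-reverting, can it be averaged out as the coefficient can, and how should a large order be executed?*

### 1.3 Related literature

Power-law liquidation with a stochastic coefficient is treated in [6, 10, 14], and [13] is a recent numerical study. Fast mean-reversion is studied in [9] for linear impact and in [8] for concave impact. All of these keep the exponent constant. Ankirchner et al. [5] characterize optimal strategies for a class of non-homogeneous convex costs. Zarinelli et al. [16] find empirically that a single power describes metaorder impact only over a limited range of sizes. We know of no earlier analysis of execution with a diffusive exponent.

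Several of our tools are borrowed. Averaging the Hamiltonian for a fixed order size is the usual singular perturbation procedure [4]. Our lower bounds use convex duality with martingales, which goes back to Bismut [7]. The self-correcting schedule in Section 5.2 follows an idea from revenue management [12]. The exponential schedule in Section 5.3 is suggested by the solution of Ankirchner, Jeanblanc and Kruse [6] for coefficients with uncorrelated multiplicative increments.

### 1.4 Our contributions

We consider a risk-neutral trader who must liquidate completely, under hypotheses (H1)–(H4) below. The exponent is a scalar diffusion $x_t$ with volatility $\eta(x_t)/\sqrt\epsilon$, truncated to $[\underline\phi,\overline\phi]$. Let $\lambda(r)$ be the bottom of its Dirichlet spectrum on $(r,\infty)$ when $\epsilon=1$, and put

$$\Theta(r):=\int_r^{\overline\phi}\frac{du}{\lambda(u)},\qquad \Theta_*:=\Theta(\underline\phi).\tag{1.1}$$

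The answer to our question depends on $\epsilon\log q$.

1. **Averaging with an earlier deadline** (Theorem 5.3). Let $\epsilon\downarrow0$, with $q\ge1$ and $T_*:=T-\Theta_*\epsilon\log q$ bounded below by a positive constant. The cost and the inventory are asymptotically those of the averaged problem with horizon $T_*$. We give an error bound that holds uniformly over these $q$.

2. **Failure of averaging** (Theorem 5.7). If $\epsilon\downarrow0$ and $\epsilon\log q\to\chi\in[T/\Theta_*,\infty)$, the cost is $q^{1+\ell\wedge\phi_0+o(1)}$, where $\chi\Theta(\ell)=T$ and $\phi_0$ is the initial exponent. When $\underline\phi<\ell<\phi_0$, the trader waits for the exponent to fall to $\ell$ and then sells essentially everything.

3. **Very large orders** (Theorem 5.5 and Corollary 5.6). Fix $\epsilon$, and let the exponent start at $x\in(\underline\phi,\overline\phi)$. As $q\to\infty$, the cost is asymptotic to
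$$\kappa_0\,q^{1+x}\left(\frac{\eta(x)^2\log^2q}{2x\epsilon}\right)^{x},$$
whatever the horizon. Moreover, the optimal inventories $Q^q$ satisfy, almost surely,
$$\sup_qQ^q_t<\infty\quad(t>0),\qquad\lim_{t\downarrow0}\,t\log\sup_qQ^q_t=\frac{2x\epsilon}{\eta(x)^2}.$$

The last statement holds however small the noise in the exponent is. With a constant exponent, the same supremum is infinite at every $t<T$.

### 1.5 Structure of the paper

Section 2 sets up the model. Section 3 introduces the averaged problem, and Section 4 derives the corrections for large orders formally. Section 5 states and proves the theorems, without relying on the formal arguments. Section 6 concludes, and the Appendix proves the preliminary results.

### 1.6 Some notations and terminologies

- We work with the augmented filtration $(\mathcal F_t)_{t\ge0}$ of a multi-dimensional Brownian motion $W$.
- We write $\langle g\rangle:=\int g\,d\Pi$, where $\Pi$ is the invariant law of the factor.
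- Positive constants $C$ may change from line to line. They never depend on $\epsilon$ or $q$. We write $f\asymp g$ if $1/C\le f/g\le C$.

## 2. The model

### 2.1 Dynamics of the state variables

For $\epsilon\in(0,1]$, the market factor solves

$$dy_t=\epsilon^{-1}\alpha(y_t)\,dt+\epsilon^{-1/2}\beta(y_t)\,dW_t,\qquad y_0=y\in\mathbb R^d.$$

We denote the first coordinates of $y_t$ and $y$ by $x_t$ and $x$. The impact coefficient is $\kappa_t=\kappa(y_t)$ and the impact exponent is $\phi_t=\phi(y_t)$. We assume the following throughout.

- **(H1)** The functions $\alpha$ and $\beta$ are Lipschitz. The first coordinate is autonomous: $dx_t=\epsilon^{-1}b(x_t)\,dt+\epsilon^{-1/2}\eta(x_t)\,dW^1_t$, with $\eta>0$.
- **(H2)** The function $\kappa$ is continuous, bounded, and bounded away from zero. Moreover, $\phi(y)=\underline\phi\vee(x\wedge\overline\phi)$, with $0<\underline\phi<\overline\phi\le1$.
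- **(H3)** For $\epsilon=1$, the factor has an invariant law $\Pi$. For some $a>0$, its semigroup satisfies $\|P_sg\|_{L^2(\Pi)}\le e^{-as}\|g\|_{L^2(\Pi)}$ whenever $\langle g\rangle=0$.
- **(H4)** For $\epsilon=1$ and each starting point, the law of $y_1$ has a bounded density with respect to $\Pi$.

**Example 2.1.** The Ornstein–Uhlenbeck factor of [8] has a positive diagonal mean-reversion matrix and a lower triangular noise matrix with positive diagonal. In any dimension, it satisfies (H1), and (H3) follows from the Gaussian Poincaré inequality. It satisfies (H4) because its covariance at time one is nondegenerate and strictly smaller than the stationary one. The truncation in (H2) is the one that [8] applies to $\kappa$.

### 2.2 Performance criteria and the value function

A strategy is a progressively measurable, pathwise integrable selling rate $\nu$ whose inventory $Q_t=q-\int_0^t\nu_s\,ds$ satisfies $Q_T=0$. When the unaffected price is a martingale, a risk-neutral trader is concerned only with the expected impact cost. We thus set

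$$V^\epsilon(T,q,y):=\inf_\nu\mathbb E\int_0^TL(y_t,\nu_t)\,dt,\qquad L(y,\nu):=\kappa(y)|\nu|^{1+\phi(y)}.$$

We write $V$ when the arguments are clear.

### 2.3 Some preliminary results

The proofs for this subsection are in the Appendix.

**Proposition 2.2.**

(a) *For each $q>0$ there is a unique optimal strategy $\nu^q$, and it is nonnegative.*

(b) *If $q\le q'$, the optimal inventories satisfy $Q^q\le Q^{q'}$ almost surely.*

(c) *Let $M^q_t:=(1+\phi_t)\kappa_t(\nu^q_t)^{\phi_t}$. For almost every $t<T$, and every bounded progressive rate $\nu'$ on $[t,T]$ whose total volume $Q'$ is $\mathcal F_t$-measurable,*

$$\mathbb E\Big[\int_t^TL(y_s,\nu'_s)\,ds\,\Big|\,\mathcal F_t\Big]\ge V^\epsilon(T-t,Q^q_t,y_t)+M^q_t\,(Q'-Q^q_t).$$

Let $\pi$ be the first marginal of $\Pi$. It is the normalized speed measure of the recurrent diffusion $x$, so it has a positive density. For $r<R\le\infty$, define

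$$\lambda_R(r):=\inf\Big\{\tfrac12\int\eta^2(f')^2\,d\pi:\ f\in C_c^\infty(r,R),\ \int f^2\,d\pi=1\Big\},\qquad\lambda(r):=\lambda_\infty(r).$$

Then $\lambda$ is nondecreasing, and $\lambda_R\downarrow\lambda$ as $R\uparrow\infty$. The Poincaré inequality implied by (H3) gives $\lambda(r)\ge a\,\pi((-\infty,r])>0$. Hence $\Theta$ in (1.1) is finite, continuous and strictly decreasing. We fix the interval $K:=[\overline\phi+1,\overline\phi+2]$.

**Lemma 2.3.**

(a) *Let $|g|\le B$, $\langle g\rangle=0$, $u>0$, and $X=\int_t^{t+l}g(y_s)\,ds$. Then*
$$|\mathbb EX|\le C\epsilon,\qquad\mathbb EX^2\le C\epsilon l,\qquad\mathbb P(|X|\ge ul)\le Ce^{-c_0l/\epsilon}.$$
*The constants $C,c_0>0$ depend only on $B$, $u$, $y$ and the model.*

(b) *For $w\ge e$, we have $\mathbb E[w^{\phi_t}]\le2w^{\phi(y)}\exp(Ct\log^2w/\epsilon)$, with $C$ independent of $y$.*

(c) *Let $r\le\overline\phi$ and $R>\overline\phi+2$. The transition operator of $x$ over a time $\epsilon s$, killed on $(-\infty,r]$, has norm at most $e^{-\lambda(r)s}$ in $L^2(\pi)$. Moreover,*
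$$\mathbb P\big(r<x_t<R\text{ for all }t\le\epsilon s,\ x_{\epsilon s}\in K\big)\asymp e^{-\lambda_R(r)s}$$
*for large $s$, uniformly over starting points in a compact subset of $(r,R)$.*

## 3. Leading-order approximation

For $p\ge0$, the rate with marginal cost $p$ and the convex conjugate of $L$ are

$$v(y,p):=\Big(\frac p{(1+\phi(y))\kappa(y)}\Big)^{1/\phi(y)},\qquad H(y,p):=\frac{\phi(y)}{1+\phi(y)}\,p\,v(y,p).$$

We have $\partial_pH=v$, and Young's inequality reads

$$D(y,\nu,p):=L(y,\nu)-p\nu+H(y,p)\ge0,\tag{3.1}$$

with equality at $\nu=v(y,p)$. For $k\ge0$, concavity of $k^\phi$ gives $k^{1+\phi}\le1+(1+\phi)(k-1)+\phi(k-1)^2$. Therefore

$$D(y,kv(y,p),p)\le(k-1)^2H(y,p).\tag{3.2}$$

Put $\bar v(p):=\langle v(\cdot,p)\rangle$ and $\bar H(p):=\langle H(\cdot,p)\rangle$.

**Definition 3.1.** The leading-order approximation with horizon $t$ is

$$\bar V(t,q):=\sup_{p\ge0}\{pq-t\bar H(p)\}.$$

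The supremum is attained where $t\bar v(p)=q$, and the associated trading rate is $v(y_s,p)$.

Both extreme exponents have positive $\Pi$-measure, so $\bar v(p)\asymp p^{1/\underline\phi}\vee p^{1/\overline\phi}$. It follows that, for some $B\ge1$ and all $y$ and $p$,

$$v(y,p)\le B\bar v(p),\qquad H(y,p)\le B\bar H(p).\tag{3.3}$$

At the maximizer, $t\bar H(p)\le pq/2$ and $\partial_t\bar V=-\bar H(p)$. Thus, for $q\ge1$ and $t$ in a compact subset of $(0,\infty)$,

$$p\asymp q^{\underline\phi},\qquad pq/2\le\bar V\le pq,\qquad-1\le t\,\partial_t\log\bar V\le0.\tag{3.4}$$

As $p\to\infty$, the probability measure $v(y,p)\Pi(dy)/\bar v(p)$ concentrates on $\{\phi=\underline\phi\}$, by dominated convergence. Hence

$$t\,\partial_t\log\bar V(t,q)\to-\underline\phi\qquad\text{as }q/t\to\infty.\tag{3.5}$$

## 4. Corrections for large orders

The arguments in this section are formal, and serve only to motivate two definitions.

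### 4.1 Derivation of the effective horizon

By (3.4), the averaged problem prices a large order at the most favorable exponent. It ignores the rare event that the exponent stays high until the deadline, on which the cost is larger by a power of $q$.

Suppose that, with time $s$ remaining, waiting has an expected cost of about $q^{r(s)}$ per share. The trader then sells when the exponent is below $r(s)$. Extra time $ds$ fails to help only if the exponent stays above this level, which has probability about $e^{-\lambda(r)ds/\epsilon}$. This suggests

$$\epsilon\log q\;r'(s)=-\lambda(r(s)),\qquad r(0)=\overline\phi,$$

that is, $s=\Theta(r)\epsilon\log q$. To trade at the exponent $\underline\phi$, she must keep the time $\Theta_*\epsilon\log q$ in reserve.

**Definition 4.1.** The effective horizon is $T_*:=T-\Theta_*\epsilon\log q$.

### 4.2 Derivation of the large-order approximation

If $T<\Theta(x)\epsilon\log q$, the trader cannot afford to wait for any improvement of the initial exponent $x$. At rates near $w$, her cost per share is about $\kappa(y)w^xe^{(x_t-x)\log w}$. Over short times, this resembles a model with constant exponent $x$ whose coefficient is a geometric Brownian motion. The mean of that coefficient grows at rate $\eta(x)^2\log^2w/(2\epsilon)$.

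In such a model, the optimal rate is proportional to the mean coefficient raised to the power $-1/x$ [6]. Taking $\log w\approx\log q$ gives an exponential schedule.

**Definition 4.2.** For $\underline\phi<x<\overline\phi$ and $q>1$, the large-order speed and cost are

$$\mu(q,x):=\frac{\eta(x)^2\log^2q}{2x\epsilon},\qquad F(q,y):=\kappa(y)\,q^{1+x}\mu(q,x)^x.$$

## 5. Accuracy results

### 5.1 The time needed to obtain a given exponent

We first show that the time $\Theta(r)\epsilon\log q$ is essentially sufficient, and essentially necessary, for a cost of $q^r$ per share.

**Lemma 5.1.** *Fix $y$, $r\in[\underline\phi,\overline\phi)$ and $\gamma>0$. Let $q\ge1$, $\epsilon\le t_0\le T-\epsilon(\Theta(r)\log q+1)$ and $A\in\mathcal F_{t_0}$. Any $\mathcal F_{t_0}$-measurable inventory in $[0,q]$ can be sold during $[t_0,T]$ in such a way that*

$$\mathbb E\Big[\mathbf 1_A\int_{t_0}^TL(y_t,\nu_t)\,dt\Big]\le C_\gamma\,\mathbb P(A)^{1/2}\epsilon^{-1}q^{1+r+\gamma}.$$

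*Proof.* Call a *quick sale* a sale of at most $q$ shares at constant rate over the time $h=\epsilon(1+\log q)^{-2}$. Since $(q/h)^{\phi_t}\le h^{-1}(eq)^{\phi_t}$, Lemma 2.3(b) shows that a quick sale started from a state $y'$ has expected cost at most

$$C\epsilon^{-1}(1+\log q)^2q^{1+\phi(y')}.\tag{5.1}$$

Choose $n$ with $\Delta:=(\overline\phi-r)/n<\gamma$, and let $r_j:=r+j\Delta$. From $t_0$, run consecutive stages $j=1,\dots,n$, of lengths $\epsilon\Delta\log q/\lambda(r_j)$. As $\lambda$ is nondecreasing, their total length is at most $\Theta(r)\epsilon\log q$.

Make a quick sale at the first time that $x_t\le r_j$, where $j$ is the current stage, or at the end of stage $n$ if there is no such time. The sale ends by $T$. A sale begun in stage $j$ starts from an exponent at most $r_j$.

Let $u_j(x')$ be the probability of reaching stage $j$ when $x_{t_0}=x'$. Lemma 2.3(c) gives $\|u_j\|_{L^2(\pi)}\le q^{-(j-1)\Delta}$. By (H4) and $t_0\ge\epsilon$, the law of $x_{t_0}$ is at most $C\pi$. The Cauchy–Schwarz inequality then gives

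$$\mathbb E[\mathbf 1_Au_j(x_{t_0})]\le C\,\mathbb P(A)^{1/2}q^{-(j-1)\Delta}.$$

By (5.1), each stage contributes at most $C\,\mathbb P(A)^{1/2}\epsilon^{-1}(1+\log q)^2q^{1+r+\Delta}$. Summing over the $n$ stages finishes the proof. ∎

**Lemma 5.2.** *Let $r\in[\underline\phi,\overline\phi)$ and $0<\vartheta<\Theta(r)$, and let $I\subset(r,\infty)$ be compact. There are $c>0$ and $q_0$, independent of $\epsilon$, $T$ and $y$, with the following property. For $q\ge q_0$, every nonnegative strategy, and every stopping time $\tau\le T$,*

$$\mathbb E\Big[\int_\tau^TL(y_t,\nu_t)\,dt\,\Big|\,\mathcal F_\tau\Big]\ge q^{r+c}\,(Q_\tau-\epsilon q^{1-c})^+$$

*on the event $\{x_\tau\in I,\ T-\tau\le\vartheta\epsilon\log q\}$.*

*Proof.* Define $\Delta$ and $r_j$ as above. Taking first $n$ and then $R$ large, we arrange that

$$I\cup K\subset(r_4,R),\qquad\sum_{j=4}^n\frac\Delta{\lambda_R(r_j)}>\vartheta.$$

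We work on the event in the statement. From $\tau$, run stages $j=4,\dots,n$, of lengths $\epsilon\Delta\log q/\lambda_R(r_j)$. They cover $[\tau,T]$. Let $E$ be the event that, in every stage $j$, the process $x$ stays in $(r_j,R)$ and ends in $K$.

For large $q$, Lemma 2.3(c) shows that each stage succeeds with conditional probability $\asymp q^{-\Delta}$. Hence, for $t$ in stage $j$,

$$\mathbb P(E|\mathcal F_\tau)\ge C^{-1}q^{-(n-3)\Delta},\qquad\mathbb P(E|\mathcal F_t)\le Cq^{-(n-j)\Delta}\mathbf 1_{\{x_t>r_j\}}.$$

Consider the bounded nonnegative martingale $M_t:=q^{r+\Delta}\,\mathbb P(E|\mathcal F_t)/\mathbb P(E|\mathcal F_\tau)$, for $t\ge\tau$. In stage $j$,

$$M_t\le Cq^{r_j-2\Delta}\mathbf 1_{\{x_t>r_j\}}\le Cq^{\phi_t-2\Delta}.$$

Since $\phi_t\le1$, we get $v(y_t,M_t)\le Cq^{1-2\Delta}$, and so $H(y_t,M_t)\le CM_tq^{1-2\Delta}$.

The martingale property gives $\mathbb E[\int_\tau^TM_t\nu_t\,dt\,|\,\mathcal F_\tau]=M_\tau Q_\tau$. By (3.1) with $p=M_t$, the conditional cost is at least

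$$q^{r+\Delta}\big(Q_\tau-C\vartheta\epsilon\,q^{1-2\Delta}\log q\big).$$

The cost is also nonnegative, so the claim holds with $c=\Delta$. ∎

### 5.2 Averaging and the first-order correction

**Theorem 5.3.** *Fix $T$, $y$ and $\delta>0$. There are $C,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $q\ge1$ with $T_*\ge\delta$,*

$$\left|\frac{V^\epsilon(T,q,y)}{\bar V(T_*,q)}-1\right|\le\delta\,\epsilon\log q+C\epsilon\log\frac1\epsilon.\tag{5.2}$$

*As $\epsilon\downarrow0$, uniformly over these $q$, the ratio tends to one and*

$$\sup_{t\le T}\big|Q^q_t/q-(1-t/T_*)^+\big|\to0\quad\text{in probability}.$$

*Proof.* Let $\gamma\in(0,\Theta_*)$ be small. Constants depend on $\gamma$ only where indicated. Note that $\epsilon\log q\le T/\Theta_*$.

**Step 1: the lower bound.** Take $\nu=\nu^q$, and define $p$ by $T_*\bar v(p)=q$. Apply Lemma 5.2 with $r=\underline\phi$, $\vartheta=\Theta_*-\gamma$ and $I=K$. By (3.4), we may enlarge $q_0$ so that $p\le q^{\underline\phi+c}$ for $q\ge q_0$.

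Let $t_1:=T_*+\gamma\epsilon\log q$. If $q\ge q_0$, put $\tau:=T\wedge\inf\{t\ge t_1:x_t\in K\}$. Otherwise, put $\tau:=T$. In both cases $\mathbb E[\tau-t_1]\le C_\gamma\epsilon$. In the first case, this follows from the tail bound of Lemma 2.3(a) with $g=\mathbf 1_K(x)-\pi(K)$.

The conditional cost after $\tau$ is at least $p(Q_\tau-\epsilon q)$. This follows from Lemma 5.2 if $\tau<T$, and is trivial if $\tau=T$. Also, (3.3) and Lemma 2.3(a) give

$$\mathbb E\int_0^\tau H(y_t,p)\,dt\le(t_1+C_\gamma\epsilon)\bar H(p).$$

Writing $L=D+p\nu-H$ before $\tau$, we obtain

$$V\ge\bar V(T_*,q)+\mathbb E\int_0^{T_*}D(y_t,\nu_t,p)\,dt-(C\gamma\epsilon\log q+C_\gamma\epsilon)\,pq.\tag{5.3}$$

**Step 2: the upper bound.** Let $c_0$ be the constant of Lemma 2.3(a) for $u=1/8$ and the bound $B$ in (3.3). Set

$$S:=T_*-\epsilon,\qquad m:=\frac{2\epsilon}{c_0}\Big(\gamma\log q+3\log\frac1\epsilon\Big),\qquad l_j:=2^{-j}S.$$

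For small $\gamma$ and $\epsilon$ we have $m\le S/8$. Choose $J$ with $m\le l_J<2m$, so that $J\le C\log(1/\epsilon)$. Put $S':=S-2l_J\ge S/2$, and in this step define $p$ by $S'\bar v(p)=q$.

Divide $[0,S-l_J]$ into consecutive intervals $I_1,\dots,I_J$, of lengths $l_1,\dots,l_J$. Define

$$X_j:=\int_{I_j}\Big(\frac{v(y_t,p)}{\bar v(p)}-1\Big)dt,\qquad k_1:=1,\qquad k_{j+1}:=0\vee\Big(1-\frac{k_jX_j}{l_{j+1}}\Big)\wedge2.$$

On $I_j$, sell at the planned rate $k_jv(y_t,p)$, stopping if the inventory is exhausted.

Let $A$ be the event that $|X_j|>l_j/8$ for some $j$. Lemma 2.3(a) gives $\mathbb P(A)\le CJ\epsilon^6q^{-2\gamma}$. Outside $A$, the truncation of $k_{j+1}$ is never active. The planned volume then telescopes:

$$\bar v(p)\sum_{j=1}^Jk_j(l_j+X_j)=\bar v(p)\,(S-l_J+k_JX_J)\in[q,\ S\bar v(p)].$$

So the order is completed outside $A$. On $A$, sell what remains by Lemma 5.1, with $t_0=S$ and $r=\underline\phi$. This adds at most

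$$C_\gamma J^{1/2}\epsilon^2q^{1+\underline\phi}\le C_\gamma\epsilon\,pq$$

to the expected cost.

The cost before $S$ is at most that of the planned rates. The planned volume never exceeds $Cq$, so its expectation is at most $(S+C\epsilon)\bar v(p)$. Moreover,

$$l_{j+1}\,\mathbb E(k_{j+1}-1)^2\le4\,\mathbb EX_j^2/l_{j+1}\le C\epsilon.$$

By (3.2), (3.3) and Lemma 2.3(a), the planned rates cost at most

$$(S+C\epsilon)\,p\bar v(p)-(S-l_J-C\epsilon)\bar H(p)+CJ\epsilon\bar H(p)\le\bar V(S',q)+C(m+J\epsilon)\,pq.$$

Since $|S'-T_*|\le\epsilon+4m$, (3.4) yields

$$V\le\bar V(T_*,q)\Big(1+C\gamma\epsilon\log q+C_\gamma\epsilon\log\frac1\epsilon\Big).\tag{5.4}$$

Taking $\gamma$ small in (5.3) and (5.4) proves (5.2). Letting $\epsilon\downarrow0$ and then $\gamma\downarrow0$ shows that the ratio tends to one uniformly.

**Step 3: the inventory.** Return to the $p$ and $\nu$ of Step 1. The same two inequalities give $\mathbb E\int_0^{T_*}D\,dt=o(pq)$, uniformly in $q$.

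By (3.1) and convexity of $H$, we have $D(y,\nu,p)\ge(p'-p)(\nu-v(y,p'))$ for every $p'\ge0$. Taking $p'=(1\pm\theta)p$, with $0<\theta\le1/2$, gives

$$|\nu-v(y,p)|\le\frac{D(y,\nu,p)}{\theta p}+C\theta\,v(y,p).$$

As $\theta$ is arbitrary, $\mathbb E\int_0^{T_*}|\nu_t-v(y_t,p)|\,dt=o(q)$. Lemma 2.3(a) now shows that $Q^q_t/q-(1-t/T_*)\to0$ in $L^1$, uniformly in $t\le T_*$. Since $Q^q$ is nonnegative and nonincreasing, convergence on finite grids of $[0,T_*]$ gives the assertion about the supremum. ∎

Combining (5.2) with (3.5) gives the first-order correction. Its order is $\epsilon\log q$, whereas the correction in [8] has order $\epsilon$ for every order size.

**Corollary 5.4.** *If $\epsilon\downarrow0$ and $\log(1/\epsilon)\ll\log q\ll1/\epsilon$, then*

$$\frac{V^\epsilon(T,q,y)}{\bar V(T,q)}=1+\Big(\frac{\underline\phi\,\Theta_*}T+o(1)\Big)\epsilon\log q.$$

### 5.3 Very large orders

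**Theorem 5.5.** *Let $\delta,\theta\in(0,1)$, and let $\mathcal K$ be a compact subset of $\{y:\underline\phi<x<\overline\phi\}$. There is $q_0$ such that the following statements hold for all $\epsilon\in(0,1]$.*

(a) *We have $|V^\epsilon(T,q,y)/F(q,y)-1|\le\theta$ whenever*

$$y\in\mathcal K,\qquad q\ge q_0,\qquad\delta\le T\le(1-\delta)\,\Theta(x)\,\epsilon\log q.\tag{5.5}$$

(b) *For any initial data, the optimal strategy satisfies*

$$\left|\frac{\nu^q_t}{\mu(Q^q_t,x_t)\,Q^q_t}-1\right|\le\theta$$

*for almost every $(t,\omega)$ at which $(T-t,Q^q_t,y_t)$ satisfies (5.5).*

*Proof.* For (a), it suffices to prove that $V/F\to1$ along any sequence of data satisfying (5.5) with $q\to\infty$ and $y\to y_*\in\mathcal K$. Write

$$\mu:=\mu(q,x),\qquad w:=\mu q,\qquad N:=\log w,$$

so that $F=\kappa(y)qw^x$. By (5.5), $C^{-1}\log^2q\le\mu\le C\log^3q$. Hence $N/\log q\to1$.

**Step 1: the upper bound.** Fix $k,z>0$. The deterministic rate

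$$\nu_t=\frac{z\,we^{-\mu t}}{1-e^{-k}}\,\mathbf 1_{\{t\le k/\mu\}}\tag{5.6}$$

sells $zq$ shares, and eventually $k/\mu\le T$. Its expected cost divided by $F$ equals

$$\int_0^k\mathbb E\left[\frac{\kappa(y_{s/\mu})}{\kappa(y)}\Big(\frac{ze^{-s}}{1-e^{-k}}\Big)^{1+\phi_{s/\mu}}e^{N(\phi_{s/\mu}-x)}\right]ds.$$

Since $\epsilon\mu\to\infty$, we have $y_{s/\mu}\to y_*$ in probability. The drift part of $N(x_{s/\mu}-x)$ tends to zero in probability, and the quadratic variation of its martingale part tends to $2x_*s$. Thus $N(\phi_{s/\mu}-x)$ converges in law to a centered Gaussian variable of variance $2x_*s$.

Lemma 2.3(b), applied to $w^2$, bounds the second moments of the integrands uniformly in $s\le k$. The integral therefore converges to

$$\frac{z^{1+x_*}}{(1-e^{-k})^{1+x_*}}\int_0^ke^{-(1+x_*)s}e^{x_*s}\,ds=\frac{z^{1+x_*}}{(1-e^{-k})^{x_*}}.\tag{5.7}$$

Taking $z=1$ and $k\to\infty$ gives $\limsup V/F\le1$.

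**Step 2: the lower bound near time zero.** Take $\nu=\nu^q$. Consider a closed ball of small radius $\rho$ about $y_*$, contained in $\{\underline\phi<x<\overline\phi\}$, on which $\eta^2/\eta(x_*)^2\in[0.9,1.1]$. Let $\sigma$ be the exit time from this ball, and put

$$\tau:=\sigma\wedge(\epsilon\gamma/N),$$

where $\gamma>0$ will be chosen in Step 3. Eventually $\tau\le T$.

Let $Z$ be the stochastic exponential of $N\epsilon^{-1/2}\int_0^{\cdot\wedge\tau}\eta(x_s)\,dW^1_s$, which is a martingale. Set

$$p:=(1+x)\kappa(y)w^x,\qquad M:=pZ,$$

so that $pq=(1+x)F$. For $t\le\tau$,

$$M_t=(1+x)\kappa(y)\,w^{x_t}\exp\Big(-\frac N\epsilon\int_0^tb(x_s)\,ds-\frac{N^2}{2\epsilon}\int_0^t\eta(x_s)^2\,ds\Big).$$

Write $o_\rho$ for any quantity that is eventually bounded by a deterministic number tending to zero with $\rho$. The argument of the exponential is $-(1+o_\rho)x\mu t$. Since $\phi_t=x_t$ before $\tau$,

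$$v(y_t,M_t)=(1+o_\rho)\,w\,e^{-(1+o_\rho)\mu t}.$$

Together with $\mathbb EM_t=p$, this gives

$$\mathbb E\int_0^\tau H(y_t,M_t)\,dt\le(1+o_\rho)\frac x{1+x}\,pq=(1+o_\rho)\,xF.$$

Also, $\mathbb E\int_0^\tau M_t\nu_t\,dt=pq-\mathbb E[M_\tau Q_\tau]$. Hence, by (3.1),

$$\mathbb E\int_0^\tau L(y_t,\nu_t)\,dt\ge(1-o_\rho)F-\mathbb E[M_\tau Q_\tau].\tag{5.8}$$

**Step 3: the lower bound after $\tau$.** We show that the remaining cost makes up for the last term in (5.8). Let $d\widetilde{\mathbb P}:=Z_\tau\,d\mathbb P$.

By Girsanov's theorem, the drift of the factor under $\widetilde{\mathbb P}$ is at most $CN/\epsilon$ before $\tau$. It thus moves the factor by at most $C\gamma$. The martingale part has quadratic variation $O(1/N)$. If $C\gamma<\rho/2$, it follows that $\widetilde{\mathbb P}(\tau=\epsilon\gamma/N)\to1$.

Put $u:=\gamma\eta(x_*)^2$ and $U:=(N/\epsilon)\int_0^\tau\eta(x_s)^2\,ds$. Then $U\in[0.9u,1.1u]$ on $\{\tau=\epsilon\gamma/N\}$. Let $\xi$ be the $\widetilde{\mathbb P}$-martingale part of $x_\tau-x$, which tends to zero in $\widetilde{\mathbb P}$-probability. We have

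$$x_\tau=x+U+\xi+O(1/N),\qquad\log Z_\tau=N(U/2+\xi).$$

So the exponent rises by about $U$, while $\log M/\log q$ rises by only about $U/2$. With $r:=x_*+0.6u$ and $I:=[x_*+0.8u,\,x_*+1.2u]$, the event

$$G:=\{x_\tau\in I,\ M_\tau\le q^r\}$$

satisfies $\widetilde{\mathbb P}(G)\to1$.

Decrease $\gamma$ so that $r<\overline\phi$ and $\Theta(r)>(1-\delta)\Theta(x_*)$, and take $\vartheta$ strictly between these last two numbers. By (5.5), eventually $T\le\vartheta\epsilon\log q$, so Lemma 5.2 applies on $G$. It gives

$$\mathbb E\int_\tau^TL(y_t,\nu_t)\,dt\ge\mathbb E\big[\mathbf 1_GM_\tau(Q_\tau-q^{1-c})\big]\ge\mathbb E[M_\tau Q_\tau]-pq\big(\widetilde{\mathbb P}(G^c)+q^{-c}\big).$$

Adding (5.8) and letting $\rho\downarrow0$ yields $\liminf V/F\ge1$. This proves (a).

**Step 4: the optimal rate.** Fix $h\in(0,1/2)$. By (5.7), compactness and (a), we can choose $k$ and then $q_0$ so that, under (5.5),

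- the schedules (5.6) with $z=1\pm h$ cost at most $((1\pm h)^{1+x}+h^2)F$;
- $V\ge(1-h^2)F$.

Apply Proposition 2.2(c) to these two schedules, started at time $t$ on the event that $(T-t,Q^q_t,y_t)$ satisfies (5.5). Since $(1\pm h)^{1+x}\le1\pm(1+x)h+h^2$, we obtain

$$\left|\frac{M^q_tQ^q_t}{F(Q^q_t,y_t)}-(1+x_t)\right|\le3h.$$

The quotient equals $(1+x_t)\big(\nu^q_t/(\mu(Q^q_t,x_t)Q^q_t)\big)^{x_t}$. Taking $h$ small proves (b). ∎

By Proposition 2.2(b), we may define $Q^\infty_t:=\sup_{q\in\mathbb N}Q^q_t=\lim_{q\to\infty}Q^q_t$. It dominates the optimal inventory of every order.

**Corollary 5.6 (Coming down from infinity).** *Fix $\epsilon\in(0,1]$, $T>0$, and $y$ with $\underline\phi<x<\overline\phi$. Almost surely, $Q^\infty_t<\infty$ for all $t\in(0,T]$, and*

$$\lim_{t\downarrow0}t\log Q^\infty_t=\frac{2x\epsilon}{\eta(x)^2}.$$

*Proof.* Let $k:=\eta(x)^2/(2x\epsilon)$ and $\theta\in(0,1/2)$. Let $\sigma>0$ be the minimum of $T/2$ and the exit time from a sufficiently small ball about $y$. By Theorem 5.5(b), there is $q_0>1$ such that, almost surely and for all $q\in\mathbb N$,

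$$\frac d{dt}\frac1{\log Q^q_t}=\frac{\nu^q_t}{Q^q_t\log^2Q^q_t}\in[(1-\theta)k,\ (1+\theta)k]$$

for almost every $t\le\sigma$ with $Q^q_t\ge q_0$.

If $q>q_0^2$, the upper bound prevents $Q^q$ from reaching $q_0$ before $t_1:=\sigma\wedge(4k\log q_0)^{-1}$. This time is positive and does not depend on $q$. For $t\le t_1$, integration gives

$$(1-\theta)kt\le\frac1{\log Q^q_t}-\frac1{\log q}\le(1+\theta)kt.$$

Letting $q\to\infty$ shows that $Q^\infty$ is finite on $(0,t_1]$, hence on $(0,T]$ by monotonicity. Letting $\theta\downarrow0$ along a sequence gives the limit. ∎

### 5.4 The intermediate regime

Write $\tau_r:=\inf\{t\ge0:x_t\le r\}$.

**Theorem 5.7.** *Fix $T$ and $y$. Suppose that $\epsilon\downarrow0$ and $\epsilon\log q\to\chi\in[T/\Theta_*,\infty)$. Let $\ell\in[\underline\phi,\overline\phi)$ solve $\chi\Theta(\ell)=T$. Then*

$$\frac{\log V^\epsilon(T,q,y)}{\log q}\to1+\ell\wedge\phi(y).$$

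*If $\underline\phi<\ell<x$, then $Q^q_{\tau_r\wedge T}/q$ tends in probability to one for every $r>\ell$, and to zero for every $r<\ell$.*

*Proof.* Here $1/\epsilon=q^{o(1)}$. An immediate quick sale gives $V\le q^{1+\phi(y)+o(1)}$, by (5.1). For $r\in(\ell,\overline\phi)$ we have $\chi\Theta(r)<T$. So Lemma 5.1 eventually applies with $t_0=\epsilon$ and $A=\Omega$, and gives $V\le q^{1+r+o(1)}$. This proves the upper bound.

Jensen's inequality and $L\ge C^{-1}(|\nu|^{1+\underline\phi}-1)$ give $V\ge q^{1+\underline\phi}/C$ for large $q$. If $\underline\phi\le r<\ell\wedge\phi(y)$, then $x>r$ and $T<\chi\Theta(r)$. Lemma 5.2, with $\tau=0$ and $I=\{x\}$, then gives $V\ge q^{1+r}$ eventually. This proves the lower bound.

Now let $\underline\phi<\ell<x$. By monotonicity, it suffices to consider $r\in(\underline\phi,\overline\phi)$.

Suppose first that $r>\ell$, and choose $r'\in(\ell,r)$. Before $\tau_r$ we have $\phi_t\ge r$, so $\nu\le q^{r'/r}+q^{-r'}\nu^{1+\phi_t}$ for every $\nu\ge0$. Consequently,

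$$\mathbb E\big[q-Q^q_{\tau_r\wedge T}\big]\le Tq^{r'/r}+Cq^{-r'}V=o(q).$$

Suppose next that $r<\ell$, and choose $r'\in(r,\ell)$ and $\theta\in(0,1)$. The law of $(y_{\epsilon s})_{s\ge0}$ does not depend on $\epsilon$, and $x$ is recurrent. Hence, for some $C_1$, the following hold together with probability at least $1-\theta$:

- $\tau_r\le C_1\epsilon$, and $|y_t|\le C_1$ up to $\tau_r$;
- $x$ spends a time at least $\epsilon/C_1$ in $[r,r']$ before $\tau_r$.

Assume that $Q^q_{\tau_r}\ge\theta q$ on this event. Since $\chi\Theta(r')>T$, Theorem 5.5(b) eventually applies throughout the time spent in $[r,r']$. It gives $Q^q_{\tau_r}\le q\exp(-\log^2q/C)$, a contradiction for large $q$. Thus $\limsup\mathbb P(Q^q_{\tau_r\wedge T}\ge\theta q)\le\theta$, and $\theta$ is arbitrary. ∎

## 6. Conclusions

For a risk-neutral trader and under (H1)–(H4), a fast mean-reverting exponent can be averaged out only for orders that are not too large. The threshold is $\Theta_*\epsilon\log q=T$. Below it, the trader follows the averaged schedule but aims to finish early. Above it, she waits for a target exponent or, if the current one is already low enough, sells at once.

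At any fixed speed of mean-reversion, and from an exponent inside the truncation interval, very large inventories decay at a relative rate proportional to $\log^2Q$. This is fast enough to bring them down from infinity. The proportionality of optimal schedules to order size therefore does not survive arbitrarily small diffusive noise in the exponent.

We have not tested whether real impact exponents follow such dynamics, and we have not treated risk aversion. Theorem 5.7 identifies the power of $q$ but not its prefactor, and we do not claim that the error term in (5.2) is sharp.

## Appendix A. On the preliminary results

*Proof of Proposition 2.2.* (a) The cost is strictly convex, lower semicontinuous and coercive on the reflexive space of progressive processes in $L^{1+\underline\phi}(dt\otimes d\mathbb P)$. The constraint defines a closed affine subspace, and the constant rate has finite cost. So there is a unique minimizer. As in [6, Lemma 1.6], replacing $Q_t$ by $(\min_{s\le t}Q_s)^+$ does not increase the cost. Hence the minimizer is nonnegative.

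(b) The paths $Q^q\wedge Q^{q'}$ and $Q^q\vee Q^{q'}$ are admissible for $q$ and $q'$, respectively. Almost everywhere, their rates are a permutation of $\nu^q$ and $\nu^{q'}$. The sum of the two costs is unchanged, so both paths are optimal. Uniqueness gives the claim.

(c) The progressive processes of finite cost form a vector space. If $\zeta$ belongs to it and $\int_0^T\zeta_s\,ds=0$, then

$$\mathbb E\int_0^TM^q_s\zeta_s\,ds=0.\tag{A.1}$$

To see this, differentiate the cost of $\nu^q+h\zeta$ at $h=0$. Convexity supplies an integrable bound for the difference quotients.

For $A\in\mathcal F_t$, take $\zeta=\mathbf 1_A\big(h^{-1}\mathbf 1_{[t,t+h]}-(T-t)^{-1}\mathbf 1_{[t,T]}\big)$. Letting $h\downarrow0$ at a Lebesgue point of $t\mapsto M^q_t\in L^1(\mathbb P)$ gives

$$M^q_t=\frac1{T-t}\,\mathbb E\Big[\int_t^TM^q_s\,ds\,\Big|\,\mathcal F_t\Big].$$

Next take $\zeta=\mathbf 1_A\mathbf 1_{[t,T]}\big(\nu'-\nu^q-(Q'-Q^q_t)/(T-t)\big)$ in (A.1). This gives

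$$\mathbb E\Big[\int_t^TM^q_s(\nu'_s-\nu^q_s)\,ds\,\Big|\,\mathcal F_t\Big]=M^q_t(Q'-Q^q_t).$$

By convexity, $L(y_s,\nu'_s)\ge L(y_s,\nu^q_s)+M^q_s(\nu'_s-\nu^q_s)$. Finally, for almost every Brownian path up to time $t$, the continuation of $\nu^q$ is a strategy for the data $(T-t,Q^q_t,y_t)$. Its conditional cost is therefore at least $V^\epsilon(T-t,Q^q_t,y_t)$. ∎

*Proof of Lemma 2.3.* (a) The part of the integral within $[0,\epsilon]$ is at most $B(\epsilon\wedge l)$ in absolute value. For $s\ge\epsilon$, (H4) shows that the law of $y_s$ is at most $C\Pi$, and (H3) gives $|\mathbb Eg(y_s)|\le Ce^{-as/\epsilon}$. This proves the first bound. The stationary covariance at lag $s$ is at most $B^2e^{-as/\epsilon}$, which proves the second.

For the third, we use the Feynman–Kac argument of [15]. Take $\epsilon=1$ and $|\theta|\le a/(2B)$. Let $f_s(y):=\mathbb E_y\exp(\theta\int_0^sg(y_t)\,dt)$, and let $d_s^2$ be the variance of $f_s$ under $\Pi$. With norms in $L^2(\Pi)$, (H3) and $\langle g\rangle=0$ give

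$$\frac12\frac d{ds}\|f_s\|^2\le-a\,d_s^2+|\theta|B\big(2\|f_s\|d_s+d_s^2\big)\le\frac{2\theta^2B^2}a\|f_s\|^2.$$

Rescaling time, we obtain $\mathbb Ee^{\theta X/\epsilon}\le C\exp\big(2\theta^2B^2l/(a\epsilon)\big)$. Markov's inequality with small $|\theta|$ gives the tail bound.

(b) The claim is trivial if $x\ge\overline\phi$, so assume $x<\overline\phi$. Take a smooth nondecreasing function $g$, equal to the identity on $[\underline\phi,\overline\phi]$, whose derivative has compact support. Then $w^{\phi_t}\le w^{\underline\phi}+w^{g(x_t)}$ and $g(x)\le\phi(y)$. The drift and squared volatility of $g(x_t)$ are at most $C/\epsilon$. Itô's formula and Gronwall's lemma give $\mathbb Ew^{g(x_t)}\le w^{g(x)}\exp(Ct\log^2w/\epsilon)$, and the claim follows.

(c) We use the classical eigenfunction expansion of a regular diffusion killed outside a bounded interval [11, Section 4.11]. Its transition density with respect to $\pi$, over the time $\epsilon s$, is $\sum_ie^{-\lambda_is}\psi_i(x)\psi_i(x')$. The series converges absolutely and uniformly for $s\ge1$. The lowest eigenvalue is $\lambda_R(r)$; it is simple, and its eigenfunction is continuous and positive on $(r,R)$.

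The leading term of the series gives the two-sided estimate. The expansion also shows that the killed operator has norm $e^{-\lambda_R(r)s}\le e^{-\lambda(r)s}$. Monotone convergence as $R\uparrow\infty$ gives the norm bound on $(r,\infty)$. ∎
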